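# Mid-Training Sees What Endpoints Hide: An Exponential Separation in Flow Map Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency Mid-Training (CMT) regresses the intermediate states of a teacher's ODE trajectory onto its clean endpoint. In experiments it improves on endpoint-only distillation and on flow map training from scratch. We prove that intermediate states change what can be learned efficiently. We give a prompt-conditional distribution, with two modes and a closed-form teacher, whose one-step generator a two-layer ReLU network learns in polynomial time by layerwise gradient descent on the CMT loss. Under a standard lattice assumption, no polynomial-time algorithm learns this generator from noise–sample pairs. Unconditionally, the task is exponentially hard in the statistical query model for any combination of diffusion pre-training, endpoint distillation, consistency training and Mean Flow. This remains true when the continuous-time objectives receive the exact teacher velocity.

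The example is an instance of a dichotomy. For every finite family of finitely supported scalar distributions, CMT gradients at one generic noise level reveal every statistic of the prompt and its conditional law. Endpoint pairs do so exactly when their laws are linearly independent, and every linear dependence produces an exponential separation.

## 1 Introduction

Flow map models replace numerical integration of the probability flow ODE (PF-ODE) by one network evaluation. They are usually trained by a local identity, as in Consistency Models (Song et al., 2023) and Mean Flow (MF; Geng et al., 2025), or by knowledge distillation on noise–sample pairs (KD; Luhman & Luhman, 2021). Hu, Lai, Mitsufuji and Ermon (2025) added a mid-training stage, CMT, in which every state of a teacher trajectory is regressed onto the endpoint.

Two of their findings call for an explanation. On ImageNet 256×256, mid-training a randomly initialized student halves the cost of MF training. On CIFAR-10, after identical post-training, CMT gives one-step FID 2.74 and KD gives 3.54, although KD fits exactly the map used for one-step sampling. A variant with independently drawn intermediate states ("Slow CMT") gives 2.75, so the gain in quality does not come from reusing trajectories. The analysis of Hu et al. assumes that the mid-training loss is already small. It leaves open why this loss should be easier to learn from than the alternatives.

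We answer this question for conditional generation with high-dimensional prompts.

- **CMT loses no information (Theorem 3.1).** In the statistical query sense, its gradients are as useful as being told the whole conditional distribution at each prompt.
- **A standard network can use this information (Theorem 3.2).** A two-layer student learns single-index tasks from a number of trajectories linear in the prompt dimension.
- **The other stages can lose all of it (Theorems 4.1 and 4.2).** We characterize when this happens. The gap is then exponential, whatever the student's architecture.

The mechanism is the following. A CMT input is distributed as a noisy copy of one sample, while its label can be a different sample for the same prompt. The gradient therefore detects how different parts of the conditional distribution move together. At the KD noise level the input has forgotten its sample. Local objectives miss the effect because their expected gradients are linear in the data distribution.

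Our lower bounds concern students that learn from a teacher's outputs, as in the ImageNet 256×256 experiment. They do not apply to a student that copies the teacher's weights.

## 2 Preliminaries and Related Work

### 2.1 Conditional Flow Matching

A *dictionary* consists of $R\ge2$ distinct finitely supported laws $\mu_1,\dots,\mu_R$ on $\mathbb R$, each with at least two atoms. A *task* consists of a random prompt $\mathbf c\in\mathbb R^d$ and an unknown type $r(\mathbf c)\in\{1,\dots,R\}$. Data are drawn as $x_0\mid\mathbf c\sim\mu_{r(\mathbf c)}$. The error of a generator $g$ with an independent seed $z$ is
$$\mathcal E(g)=\mathbb E_{\mathbf c}\,W_2^2\big(\mathrm{Law}(g(z,\mathbf c)\mid\mathbf c),\ \mu_{r(\mathbf c)}\big).$$

We use the path $x_t=(1-t)x_0+t\xi$ with $\xi\sim\mathcal N(0,1)$, so the prior at $t=1$ is exact. For type $r$, let $p_{r,t}$ and $F_{r,t}$ be the density and distribution function of $x_t$, and let $Q_r$ be the quantile function of $\mu_r$.

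The teacher follows the PF-ODE with velocity $v=\mathbb E[\xi-x_0\mid x_t,\mathbf c]$. The continuity equation gives $\partial_tF_{r,t}+v\,p_{r,t}=0$, so $F_{r,t}$ is constant along trajectories. Hence, apart from finitely many $x$, the flow map is
$$\Psi^r_{t\to0}(x)=Q_r(F_{r,t}(x)).\tag{1}$$

### 2.2 Training Signals for Flow Maps

**Mid-Training.** Fix a grid $0<t_1<\dots<t_M=1$. Draw $\mathbf c$ and $z\sim\mathcal N(0,1)$, follow the teacher from $x_1=z$, and call the endpoint $y$. The CMT loss is
$$\mathcal L_{\mathrm{CMT}}(\theta)=\frac12\sum_{i=1}^M\mathbb E\big(f_\theta(x_{t_i},t_i,\mathbf c)-y\big)^2 .\tag{2}$$
KD keeps only the term $i=M$.

**The Other Stages.** We model their gradients as statistical queries (Kearns, 1998). A learner adaptively requests expectations and receives each up to an additive tolerance $\tau$. The quantity $\tau^{-2}$ plays the role of a batch size. We allow two kinds of query.

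- An *endpoint query* requests $\mathbb E\,h(\mathbf c,z,y)$.
- A *velocity query* requests $\mathbb E[h_0(\mathbf c,t,x_t)+h_1(\mathbf c,t,x_t)\,v]$. Here $v$ is the exact teacher velocity, $x_t\sim p_{r(\mathbf c),t}$, and the learner chooses the law of $t$.

Each query function must have second moment at most one when the type is drawn uniformly and independently of $\mathbf c$. Being bounded by one suffices.

Endpoint queries cover KD with any distance, and reflow (Liu et al., 2023). Since $y$ is a data sample, they also cover every teacher-free objective, including diffusion pre-training, consistency training and MF from scratch.

Velocity queries cover velocity matching, continuous-time consistency distillation and MF distillation, with arbitrary time weights. Indeed, the stop-gradient updates of the last two are averages of
$$\nabla_\theta f\,(\partial_tf+v\,\partial_xf)\qquad\text{and}\qquad\nabla_\theta f\,\big(f-v+(t-t')(\partial_tf+v\,\partial_xf)\big),$$
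where $f$ is the respective network and $t'$ is the destination time. Both are affine in $v$.

The model excludes finite teacher steps, weights that depend on the teacher's output, and teacher calls on student samples.

### 2.3 Related Work

**Theory of Flow Map Training.** Hu et al. (2025) compare gradient biases at different initializations. Shen et al. (2026) and Nath et al. (2026) analyze stop-gradient dynamics in function space. Wang et al. (2026) give finite-sample bounds for MF with fixed features, and Gao et al. (2026) study approximation in flow distillation. The agreement of gradients computed with marginal and conditional velocities is known (Lipman et al., 2023; Song et al., 2023). We know of no earlier computational separation between trajectory supervision and endpoint or velocity supervision for the PF-ODE.

**Intermediate Supervision.** Soft labels (Hinton et al., 2015) are the classical form of extra information from a teacher. Parities become easier to learn from designed intermediate steps (Wies et al., 2023) or from intermediate teacher checkpoints (Panigrahi et al., 2025). Here the PF-ODE dictates the intermediate states, and they enter the loss only as inputs.

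**Techniques.** Periodic functions of a hidden direction are a standard source of hardness (Song et al., 2017; Shamir, 2018; Song et al., 2021). Damian et al. (2024) study how the label determines the complexity of a single-index model. Our query bound uses the correlation method of Feldman et al. (2017). The training schedule follows Ba et al. (2022) and Damian et al. (2022), and the approximation argument follows Barron (1993) and Rahimi & Recht (2008). The dual functions in Theorem 3.1 are analogous to loss correction for noisy labels (Natarajan et al., 2013).

## 3 What Mid-Training Can Learn

Throughout, $C$ denotes a constant that may change from line to line. It depends on the dictionary, the time grid and the constant $\kappa_0$ below, and on nothing else.

### 3.1 CMT Gradients Reveal the Conditional Law

The label enters the gradient of (2) through correlations of the form $\mathbb E[y\,H(\mathbf c,x_t)]$. Given type $r$, these are integrals against the *signal*
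$$S_{r,t}(x)=p_{r,t}(x)\,\Psi^r_{t\to0}(x).$$
Call $t\in(0,1)$ *revealing* if $S_{1,t},\dots,S_{R,t}$ are linearly independent.

**Theorem 3.1 (Completeness of CMT).** *For every dictionary, all times in $(0,1)$ outside a discrete set are revealing. At a revealing time there are bounded functions $g_1,\dots,g_R$, depending only on the dictionary and $t$, such that for every task and every bounded $h$,*
$$\mathbb E\,h(\mathbf c,r(\mathbf c))=\mathbb E\Big[y\sum_{r=1}^Rh(\mathbf c,r)\,g_r(x_t)\Big].\tag{3}$$

The proof is in Appendix A. The right side of (3) is a negative CMT gradient, namely that of the student $\theta\sum_rh(\mathbf c,r)g_r(x)$ at $\theta=0$.

Anything computed from the teacher at the sampled prompt depends on the task only through $r(\mathbf c)$. This includes scores, densities and whole trajectories. Thus CMT gradients simulate bounded statistical queries about any such supervision, at the cost of a constant factor in the tolerance.

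The flow map is essential here. If it is replaced by the denoiser, the signal $p_{r,t}(x)\,\mathbb E[x_0\mid x_t=x]$ is linear in $\mu_r$ and inherits every linear relation in the dictionary.

### 3.2 CMT with a Two-Layer Student

In a *single-index task*, $\mathbf c\sim\mathcal N(0,I_d)$ and $r(\mathbf c)=\rho(s)$, where $s=\mathbf w\cdot\mathbf c$ for an unknown unit vector $\mathbf w$. The link $\rho$ is piecewise constant, with at most $V\ge1$ jumps in any unit interval. Put
$$\kappa_r=\mathbb E\big[s\,\mathbf 1\{\rho(s)=r\}\big].$$

The student shares its prompt weights across noise levels:
$$f(x,t_i,\mathbf c)=\sum_{j=1}^{2m}a_{ji}\,\mathrm{ReLU}(\mathbf u_j\cdot\mathbf c+v_{ji}x+b_{ji}).$$
Initially $\mathbf u_j=0$, and $a_{ji},v_{ji},b_{ji}$ are independent standard Gaussians for $j\le m$. The other $m$ neurons are copies with $a_{ji}$ negated, so $f\equiv0$.

**Phase 1.** Take one gradient step of size one on (2) in the weights $\mathbf u_j$, using $n$ trajectories.

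**Phase 2.** Run averaged SGD on (2) in the readouts, with a fresh trajectory at each step. Project each vector $(a_{ji})_j$ onto a centered Euclidean ball, initially and after every step.

**Theorem 3.2 (Efficient Learning by CMT).** *Suppose the grid contains a revealing time and $\max_r|\kappa_r|\ge\kappa_0>0$. For every $\varepsilon\in(0,1/2)$, the hyperparameters can be chosen so that, with probability at least $0.9$,*
$$\mathcal E\big(f(\cdot,1,\cdot)\big)\le\mathbb E\big(f(z,1,\mathbf c)-y\big)^2\le\varepsilon .$$
*The width and the number of steps are at most $C(V/\varepsilon)^C$. The number of trajectories is at most $Cd\,(V/\varepsilon)^C$.*

The proof is in Appendix B. The student is given neither $\mathbf w$ nor $\rho$. The proof uses only the law of $(\mathbf c,x_t,y)$ at each separate time, so it also applies to Slow CMT.

## 4 What the Other Stages Cannot Learn

### 4.1 A Dichotomy for Endpoint Supervision

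Let $K_r$ be the law of the endpoint pair $(z,y)$ for type $r$. Define
$$K_0=\frac1R\sum_rK_r,\qquad\mathcal E_0=\mathbb E_{K_0}\mathrm{Var}_{K_0}(y\mid z).$$
This is the smallest error of a generator that ignores the prompt when the types are equally likely. It is positive because the laws are distinct.

Call a link *hard at tolerance $\tau$* if the following holds for every learner making $q$ endpoint or velocity queries. There are valid answers under which its generator satisfies
$$\mathcal E\ge\mathcal E_0-\tau\quad\text{with probability at least}\quad1-C(q+1)\,\tau^{-2}e^{-d/16},\tag{4}$$
where $\mathbf w$ is uniform on the sphere.

**Theorem 4.1 (Dichotomy).** *Fix a dictionary.*

1. *If $K_1,\dots,K_R$ are linearly independent, then every statistic $\mathbb E\,h(\mathbf c,r(\mathbf c))$ with $|h|\le1$ equals $C$ times an endpoint query.*
2. *Otherwise, for every $\omega\ge C$, there is a link with $V\le C\omega$ and $\max_r|\kappa_r|\ge1/C$ that is hard at every tolerance $\tau\ge Ce^{-\omega}$.*

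The proof is in Appendix C. In the second case take $\omega=d$. CMT then succeeds in polynomial time by Theorem 3.2. In contrast, $e^{d/100}$ endpoint and velocity queries of tolerance $e^{-d/100}$ gain almost nothing over ignoring the prompt.

Rich dictionaries fall into the second case. Consider laws on $N$ common values with masses that are multiples of $1/N'$. By (1), their endpoint laws span a space of dimension at most $NN'$. Any larger collection of them is therefore dependent.

### 4.2 Two Modes Suffice

Define two square waves with nearby frequencies,
$$A(s)=\operatorname{sign}\sin(\omega s),\qquad B(s)=\operatorname{sign}\cos((\omega+1)s),$$
and let
$$x_0\mid\mathbf c\ \sim\ \tfrac12\,\delta_{-2-A(s)}+\tfrac12\,\delta_{2+B(s)},\qquad s=\mathbf w\cdot\mathbf c.\tag{5}$$
The dictionary has four laws, and $\mathcal E_0=1$. The exact denoiser is a logistic average of two atoms and costs $O(d)$ operations.

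Each mode oscillates rapidly with the prompt, but the product $AB$ has a slow beat. An endpoint pair shows only one mode. A CMT pair depends on both.

For this example we also obtain hardness against all efficient algorithms.

**Assumption 4.1 (Continuous LWE).** Let $\beta(d)$ be any inverse polynomial and let $\mathbf w$ be uniform on the sphere. No polynomial-time algorithm distinguishes, with constant advantage, independent samples
$$\big(\mathbf c,\ (d+1)\,\mathbf w\cdot\mathbf c+e\bmod2\pi\big),\qquad\mathbf c\sim\mathcal N(0,I_d),\quad e\sim\mathcal N(0,\beta^2),$$
from samples whose second entry is uniform and independent of $\mathbf c$.

Bruna et al. (2021) prove that such a distinguisher gives a polynomial-time quantum algorithm approximating worst-case lattice problems within polynomial factors. In our normalization, their theorem requires a frequency of at least $2\sqrt{2\pi d}$ and a polynomially bounded ratio of frequency to noise. Both conditions hold here for large $d$.

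**Theorem 4.2 (Comparison of Training Signals).** *Consider (5) with $\omega\ge C$.*

1. ***CMT.*** *Every $t\in(0,1)$ is revealing. On any grid with $M\ge2$, the two-layer student reaches error $\varepsilon$ from $Cd\,(\omega/\varepsilon)^C$ trajectories, with probability at least $0.9$.*
2. ***Endpoint and Velocity Queries.*** *The link is hard at every tolerance $\tau\ge Ce^{-\omega^2/4}$.*
3. ***Arbitrary Use of Endpoints.*** *Let $\omega=d$. Under Assumption 4.1, no polynomial-time algorithm given data samples and triples $(\mathbf c,z,y)$ outputs, with probability at least $1/2$, an efficiently computable generator with $\mathcal E\le0.4$.*

The proof is in Appendix D.

**Remark: KD Repeats the Work of Pre-Training.** In (5), a data sample becomes an endpoint pair on setting $y=x_0$ and $z=\operatorname{sign}(x_0)|\xi|$. Learning from KD pairs is therefore exactly as hard as learning from data.

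The separation does not require a teacher that is infeasible to train. The Fourier series of $A$ gives
$$\mathbb E[\mathbf c\,A(s)]=\frac{4\omega}{\pi}\sum_{k\ge1\text{ odd}}e^{-k^2\omega^2/2}\,\mathbf w,$$
so $O(de^{\omega^2}/\delta^2)$ data samples estimate $\mathbf w$ to accuracy $\delta$. Take $\omega^2=2k\log d$ for any fixed $k$. Pre-training is then polynomial. By (4), polynomially many endpoint and velocity queries need $\tau^{-2}\gtrsim d^k$. CMT transfers the teacher at any fixed accuracy with $d\,\mathrm{polylog}(d)$ trajectories.

**Remark: Vector-Valued Data.** The separations hold in every data dimension, by placing the atoms on a coordinate axis. Theorem 3.1 does not extend to all vector-valued dictionaries. If $\sum_i\eta_i\mu_i=0$, then the signals of the products $\mu_i\otimes\mu_j$ cancel with coefficients $\eta_i\eta_j$.

## 5 Conclusion

Intermediate states can turn an exponentially hard flow map learning problem into one that a two-layer network solves in polynomial time. For scalar dictionaries, one generic intermediate time is always as informative as the full conditional law, up to a constant factor in query tolerance. Endpoints have this property exactly when a linear independence condition holds. Comparable separations for unconditional generation, and for students initialized from the teacher's weights, remain open.

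## References

- Ba, Erdogdu, Suzuki, Wang, Wu, Yang. High-dimensional asymptotics of feature learning. NeurIPS, 2022.
- Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
- Bruna, Regev, Song, Tang. Continuous LWE. STOC, 2021.
- Damian, Lee, Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
- Damian, Pillaud-Vivien, Lee, Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
- Feldman, Grigorescu, Reyzin, Vempala, Xiao. Statistical algorithms and a lower bound for detecting planted cliques. JACM, 2017.
- Gao, Li, Shi, Zhou. A quantitative approximation framework for flow distillation in diffusion models. arXiv:2606.03820, 2026.
- Geng, Deng, Bai, Kolter, He. Mean flows for one-step generative modeling. NeurIPS, 2025.
- Hinton, Vinyals, Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
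- Hu, Lai, Mitsufuji, Ermon. CMT: Mid-training for efficient learning of consistency, mean flow, and flow map models. arXiv:2509.24526, 2025.
- Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- Lipman, Chen, Ben-Hamu, Nickel, Le. Flow matching for generative modeling. ICLR, 2023.
- Liu, Gong, Liu. Flow straight and fast. ICLR, 2023.
- Luhman, Luhman. Knowledge distillation in iterative generative models for improved sampling speed. arXiv:2101.02388, 2021.
- Natarajan, Dhillon, Ravikumar, Tewari. Learning with noisy labels. NeurIPS, 2013.
- Nath, Stanic, Bose, Gidel, Bertrand. On the stability and convergence of flow map training. arXiv:2610.20674, 2026.
- Nemirovski, Juditsky, Lan, Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.
- Panigrahi, Liu, Malladi, Risteski, Goel. Progressive distillation induces an implicit curriculum. ICLR, 2025.
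- Rahimi, Recht. Weighted sums of random kitchen sinks. NeurIPS, 2008.
- Shamir. Distribution-specific hardness of learning neural networks. JMLR, 2018.
- Shen, Goldstein, Wang, Puli, Ranganath. How I learned to stop worrying and love StopGrads. arXiv:2609.16222, 2026.
- Song, Dhariwal, Chen, Sutskever. Consistency models. ICML, 2023.
- Song, Vempala, Wilmes, Xie. On the complexity of learning neural networks. NeurIPS, 2017.
- Song, Zadik, Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
- Wang, Wang, Zhu. An end-to-end error analysis of MeanFlow for one-step generative modeling. arXiv:2612.42909, 2026.
- Wies, Levine, Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. ICLR, 2023.

## A Completeness of CMT

We prove Theorem 3.1. Write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Step 1: Thresholds.** Use the coordinate $x/(1-t)$ and the noise level $\sigma=t/(1-t)$. Let $\mu$ have atoms $y_1<\dots<y_N$ with masses $m_j$. By (1), its flow map jumps from $y_k$ to $y_{k+1}$ at the unique solution $\theta=\theta_k(\sigma)$ of
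$$\sum_{j\le k}m_j\,\bar\Phi\Big(\frac{\theta-y_j}{\sigma}\Big)=\sum_{j>k}m_j\,\bar\Phi\Big(\frac{y_j-\theta}{\sigma}\Big).\tag{6}$$
The left side minus the right side has a strictly negative $\theta$-derivative. Hence $\theta_k$ is real analytic on $(0,\infty)$.

At a fixed $\theta\in(y_k,y_{k+1})$ other than the midpoint, the term of the nearest atom dominates (6) as $\sigma\to0$. Monotonicity then gives
$$\theta_k(0+)=\tfrac12(y_k+y_{k+1}).$$

The dictionary has finitely many threshold curves. Any two are identical or meet on a discrete set. Fix a time at which no two distinct curves meet. We show that it is revealing.

**Step 2: A Jump Forces a Relation.** Suppose $\sum_r\eta_rS_{r,t}=0$ almost everywhere and $I=\{r:\eta_r\ne0\}$ is nonempty. Among the thresholds of laws in $I$, choose a curve $\theta$ with the largest limit $\theta(0+)$. Let $J\subseteq I$ index the laws having this threshold. By maximality, it is the last threshold of each of them.

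Just to the left of $\theta(\sigma)$, all flow maps are constant. There the relation is a linear combination of the analytic densities $p_{r,t}$, so this combination vanishes on all of $\mathbb R$. The same holds just to the right. Subtracting the two combinations gives
$$\sum_{r\in J}\eta_r\Delta_r\,p_{r,t}\equiv0,$$
where $\Delta_r>0$ is the jump of the $r$-th flow map. Translates of a Gaussian are linearly independent, so $\sum_{r\in J}\eta_r\Delta_r\mu_r=0$.

Let $y^*$ be the largest atom of any law in $J$. All coefficients in this relation are nonzero. Hence two distinct laws $\mu,\mu'$ in $J$ both have $y^*$ as their largest atom.

**Step 3: The Last Threshold Identifies the Law.** Both laws satisfy (6) at their last threshold $\theta(\sigma)$, for every $\sigma>0$. Divide each equation by the mass of $y^*$ and subtract:
$$\sum_{y<y^*}\Big(\frac{\mu(y)}{\mu(y^*)}-\frac{\mu'(y)}{\mu'(y^*)}\Big)\,\bar\Phi\Big(\frac{\theta(\sigma)-y}{\sigma}\Big)=0 .$$
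Every atom in this sum lies strictly below $\theta(0+)$. If some coefficient were nonzero, the term with the largest such $y$ would dominate as $\sigma\to0$. So all coefficients vanish. The probability measures $\mu$ and $\mu'$ are then proportional, hence equal, a contradiction.

**Step 4: Dual Functions.** The signals are bounded and integrable. At a revealing time, their Gram matrix $G$ in $L^2(dx)$ is invertible. Set $g_r=\sum_{r'}(G^{-1})_{rr'}S_{r',t}$. Then
$$\mathbb E[y\,g_r(x_t)\mid\mathbf c]=\int g_r\,S_{r(\mathbf c),t}\,dx=\mathbf 1\{r(\mathbf c)=r\},$$
which gives (3). ∎

## B Analysis of the Two-Layer Student

We prove Theorem 3.2 with error $C\varepsilon$ and then rescale $\varepsilon$. Here "polynomial" means at most $C(V/\varepsilon)^C$.

At $t=1$, the label is $T(s,z)=Q_{\rho(s)}(\Phi(z))$. Write $\mathbf x=(s,z)\sim\mathcal N(0,I_2)$.

**Lemma B.1.** *There is a function $\alpha(\mathbf k,b)$ supported in $[-1,1]^2\times[-4L,4L]$, with $\|\alpha\|_\infty$ and $e^{8L^2}$ polynomial, such that*
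$$T_1(\mathbf x)=\int\alpha(\mathbf k,b)\,\mathrm{ReLU}(\mathbf k\cdot\mathbf x+b)\,d\mathbf k\,db$$
*satisfies $\mathbb E(T_1-T)^2\le C\varepsilon$.*

*Proof.* Set $h=\varepsilon/V$, $\Omega=h^{-2}$ and $L^2=40\log(1/h)$. Let $\widetilde T$ be the convolution of $T\,\mathbf 1_{[-L,L]^2}$, in each coordinate, with the Fejér kernel $(1-\cos\Omega x)/(\pi\Omega x^2)$. This kernel is a probability density with mass at most $Ch$ outside $[-h,h]$.

The function $T$ is bounded. It is constant on the rectangles cut out by the jumps of $\rho$ and at most $C$ values of $z$. Hence $|\widetilde T-T|\le Ch$ at points of $[-L+1,L-1]^2$ farther than $h$ from these cuts. The remaining points have Gaussian measure at most $CVh$. Therefore $\mathbb E(\widetilde T-T)^2\le C\varepsilon$.

The kernel has bandwidth $\Omega$, so Fourier inversion gives
$$\widetilde T(\mathbf x)=\int_{[-1,1]^2}\beta(\mathbf k)\,e^{i\Omega\mathbf k\cdot\mathbf x}\,d\mathbf k,\qquad|\beta|\le C\Omega^2L^2.$$
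Fix a smooth cutoff $\chi$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\psi(u)=e^{i\Omega u}\chi(u/(2L))$ and
$$T_1(\mathbf x)=\operatorname{Re}\int_{[-1,1]^2}\beta(\mathbf k)\,\psi(\mathbf k\cdot\mathbf x)\,d\mathbf k .$$
Then $T_1=\widetilde T$ on $[-L,L]^2$. The complement contributes at most $C\Omega^4L^4e^{-L^2/2}\le Ch$ to the squared error.

Finally, $\psi(u)=\int\psi''(-b)\,\mathrm{ReLU}(u+b)\,db$. So $\alpha(\mathbf k,b)=\operatorname{Re}[\beta(\mathbf k)\psi''(-b)]$ has the required properties. ∎

**Step 1: The First Gradient Is Aligned with $\mathbf w$.** Since $f\equiv0$ initially, Phase 1 produces
$$\mathbf u_j=\sum_ia_{ji}\,\widehat{\mathbb E}_n\big[y\,\mathbf 1\{v_{ji}x_{t_i}+b_{ji}>0\}\,\mathbf c\big],$$
where $\widehat{\mathbb E}_n$ is the batch average. The component of $\mathbf c$ orthogonal to $\mathbf w$ is centered and independent of the trajectory. Thus
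$$\mathbf u_j=\lambda_j\mathbf w+\boldsymbol\zeta_j,\qquad\lambda_j=\sum_ia_{ji}\Gamma_i(v_{ji},b_{ji}),\qquad\mathbb E\|\boldsymbol\zeta_j\|^2\le Cd/n,$$
where
$$\Gamma_i(v,b)=\int_{\{vx+b>0\}}\sum_r\kappa_rS_{r,t_i}(x)\,dx,\qquad|\Gamma_i|\le C.$$

**Step 2: The Features Are Diverse.** Let $t_{i_*}<1$ be revealing. For any nonzero vector $\kappa$, the function $\sum_r\kappa_rS_{r,t_{i_*}}$ has a nonzero integral over some half-line. By continuity, $\mathbb E_{v,b}\Gamma_{i_*}^2$ is therefore a positive definite quadratic form in $\kappa$.

Since $\|\kappa\|\ge\kappa_0$ and $\Gamma_{i_*}$ is bounded, the event $|\Gamma_{i_*}(v_{ji_*},b_{ji_*})|\ge1/C$ has probability at least $1/C$. It is independent of $(v_{jM},b_{jM})$.

Conditionally on all $v$ and $b$, the variable $\lambda_j$ is centered Gaussian with variance $\sum_i\Gamma_i^2$. On the event above, this variance lies in $[1/C,C]$. The triples $(\lambda_j,v_{jM},b_{jM})$, $j\le m$, are therefore i.i.d. with a law $\nu$ satisfying
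$$\nu(d\mathbf k,db)\ge C^{-1}e^{-b^2/2}\,d\mathbf k\,db\quad\text{on }[-1,1]^2\times\mathbb R.$$

**Step 3: A Good Readout Exists.** By Lemma B.1, the signed measure $\alpha\,d\mathbf k\,db$ has a density $\Lambda$ with respect to $\nu$, bounded by a polynomial $P\ge1$. Set $a_j^*=\Lambda(\lambda_j,v_{jM},b_{jM})/m$ for $j\le m$, and $a_j^*=0$ otherwise. Then $\|a^*\|\le P$.

The function
$$\sum_ja_j^*\,\mathrm{ReLU}(\lambda_js+v_{jM}z+b_{jM})$$
is an average of $m$ independent unbiased estimates of $T_1$. Its expected squared $L^2$ distance from $T_1$ is at most $CP^2L^2/m$.

Replacing $\lambda_js$ by $\mathbf u_j\cdot\mathbf c$ changes this function by at most $\sum_j|a_j^*|\,\|\boldsymbol\zeta_j\|$ in $L^2$. That quantity has mean square at most $CP^2d/n$. With
$$m=\lceil P^2L^2/\varepsilon\rceil,\qquad n=\lceil dP^2/\varepsilon\rceil,$$
the readout $a^*$ has expected loss at most $C\varepsilon$ at $t=1$.

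**Step 4: SGD Finds a Good Readout.** The Phase 2 loss is convex and separates over the times. Use projection radius $P$, and let $\phi$ be the hidden feature vector at $t=1$.

Since $n\ge d$, Markov's inequality shows that, with probability at least $0.95$, the loss of $a^*$ is at most $C\varepsilon$ and
$$\sum_j\big(\|\mathbf u_j\|^2+v_{jM}^2+b_{jM}^2\big)\le Cm.$$
On this event $\mathbb E\|\phi\|^4\le Cm^2$. The stochastic gradient $(a\cdot\phi-y)\phi$ then has second moment at most $G^2=CP^2m^2$ throughout the ball.

For a convex loss on a ball of radius $P$, averaged projected SGD with $N$ steps of size $2P/(G\sqrt N)$ has expected excess loss at most $2PG/\sqrt N$ (Nemirovski et al., 2009). Take $N=\lceil(PG/\varepsilon)^2\rceil$ and apply Markov's inequality once more. The squared error is at most $C\varepsilon$ with overall probability at least $0.9$.

Coupling the student and teacher through the same seed bounds $\mathcal E$ by this squared error. ∎

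## C Lower Bounds for Endpoint and Velocity Queries

Let $P_{\mathbf w}$ be the law of $(\mathbf c,z,y)$, and let $P_0=\mathcal N(0,I_d)\otimes K_0$. Put $\ell_r=dK_r/dK_0\le R$. Then $L_{\mathbf w}=dP_{\mathbf w}/dP_0=\ell_{\rho(\mathbf w\cdot\mathbf c)}(z,y)$. Define
$$\chi(\mathbf w,\mathbf w')=\mathbb E_0\big[(L_{\mathbf w}-1)(L_{\mathbf w'}-1)\big],$$
and note that $\chi(\mathbf w,\mathbf w)\le R$.

**Lemma C.1.** *If $|\chi(\mathbf w,\mathbf w')|\le\gamma$ whenever $|\mathbf w\cdot\mathbf w'|\le1/2$, then the link is hard at every tolerance $\tau\ge C\sqrt\gamma$.*

*Proof.* **Velocity queries reduce to endpoint queries.** By the tower property, a velocity query equals $\mathbb E\,\bar h(\mathbf c,x_0)$, where
$$\bar h(\mathbf c,x_0)=\mathbb E_{t,\xi}\big[h_0(\mathbf c,t,x_t)+h_1(\mathbf c,t,x_t)(\xi-x_0)\big],\qquad x_t=(1-t)x_0+t\xi.$$
The function $\bar h$ does not depend on $\mathbf w$. Cauchy–Schwarz gives $\|\bar h\|_{L^2(P_0)}\le C$. The pairs $(\mathbf c,x_0)$ and $(\mathbf c,y)$ have the same law.

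**One query detects few directions.** There are $N=\lfloor e^{d/16}\rfloor$ unit vectors with pairwise inner products at most $1/2$ in absolute value. Indeed, two random normalized sign vectors violate this condition with probability at most $2e^{-d/8}$.

Fix $h$ with $\|h\|_{L^2(P_0)}\le C_1$. Suppose $n$ of these vectors satisfy $|\mathbb E_{\mathbf w}h-\mathbb E_0h|>\tau$. Summing over them with the appropriate signs gives
$$n\tau\le C_1\Big\|\sum\pm(L_{\mathbf w}-1)\Big\|_{L^2(P_0)}\le C_1\sqrt{nR+n^2\gamma}.$$
If $\tau^2\ge2C_1^2\gamma$, then $n\le2C_1^2R/\tau^2$. This holds for every rotation of the $N$ vectors. Averaging over rotations yields
$$\Pr_{\mathbf w}\big(|\mathbb E_{\mathbf w}h-\mathbb E_0h|>\tau\big)\le C\tau^{-2}e^{-d/16}.\tag{7}$$

**The output has large error.** Fix the learner's coins, and answer each query by its $P_0$ expectation whenever that answer is valid. The run in which all answers are $P_0$ expectations does not depend on $\mathbf w$. By (7), it is the actual run except with probability $Cq\tau^{-2}e^{-d/16}$.

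Let $g$ be the output of that run. Let $\tilde g(z,\mathbf c)$ be its conditional quantile at level $\Phi(z)$, clipped to the smallest interval containing all atoms of the dictionary. The quantile formula for $W_2$ gives
$$\mathcal E(g)\ge\mathbb E_{\mathbf w}(\tilde g-y)^2.$$
Under $P_0$, the prompt is independent of $(z,y)$, so $\mathbb E_0(\tilde g-y)^2\ge\mathcal E_0$. Applying (7) to the bounded function $(\tilde g-y)^2$ proves (4). ∎

**Proof of Theorem 4.1.**

**Case 1. Independent Endpoint Laws.** Invert the Gram matrix of the $\ell_r$ in $L^2(K_0)$. As in Appendix A, this gives bounded functions $g_r(z,y)$ with $\mathbb E[g_r\mid\mathbf c]=\mathbf 1\{r(\mathbf c)=r\}$. Use the query $C^{-1}\sum_rh(\mathbf c,r)g_r(z,y)$.

**Case 2. Dependent Endpoint Laws.** Choose $\eta$ with $\sum_r\eta_rK_r=0$ and $\max_r|\eta_r|=1$. Taking total masses gives $\sum_r\eta_r=0$. Define
$$\pi_r(s)=\frac{1+\eta_r\sin s}{R},\qquad\Theta_r(s)=2\pi\sum_{r'\le r}\pi_{r'}(s),\qquad\phi_r(s)=\omega s-\Theta_r(s),$$
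with $\Theta_0=0$. Set $\rho(s)=r$ when $\omega s\bmod2\pi\in[\Theta_{r-1}(s),\Theta_r(s))$.

Jumps occur only where some $\phi_r(s)$ lies in $2\pi\mathbb Z$. Since $|\phi_r'-\omega|\le2\pi$, we have $V\le C\omega$ for large $\omega$.

Consider the sawtooth function
$$\psi(u)=\frac12-\Big\{\frac{u}{2\pi}\Big\}=\sum_{k\ne0}\frac{e^{iku}}{2\pi ik},$$
where braces denote the fractional part. Its symmetric partial sums are uniformly bounded and converge almost everywhere. We have
$$e_r(s):=\mathbf 1\{\rho(s)=r\}-\pi_r(s)=\psi(\phi_{r-1}(s))-\psi(\phi_r(s)).$$

Each $\phi_r$ is entire. On the line $\operatorname{Im}s=\operatorname{sign}k$,
$$|e^{ik\phi_r(s)}|\le e^{-|k|(\omega-2\pi\sinh1)}\le e^{-|k|(\omega-8)}.$$
Let $s,s'$ be standard Gaussians with correlation at most $1/2$ in absolute value. Shifting each integration variable by $\pm i$ multiplies the modulus of their joint density by at most $e^2$. Thus, for $k,l\ne0$,
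$$\big|\mathbb E\,e^{ik\phi_r(s)+il\phi_{r'}(s')}\big|\le e^2\,e^{-(|k|+|l|)(\omega-8)}.$$
Summing the series gives $|\mathbb E\,e_r(s)e_{r'}(s')|\le Ce^{-2\omega}$.

The same shift in one variable gives $|\mathbb E\,s\,e_r(s)|\le Ce^{-\omega}$. Since $\mathbb E[s\sin s]=e^{-1/2}$,
$$\kappa_r=\eta_re^{-1/2}/R+O(e^{-\omega}).$$
Hence $\max_r|\kappa_r|\ge1/C$.

Finally, the dependence relation gives $\sum_r\pi_r(s)\ell_r=1$, so
$$L_{\mathbf w}-1=\sum_re_r(\mathbf w\cdot\mathbf c)\,\ell_r(z,y).$$
It follows that $|\chi(\mathbf w,\mathbf w')|\le Ce^{-2\omega}$ when $|\mathbf w\cdot\mathbf w'|\le1/2$. Lemma C.1 completes the proof. ∎

## D Analysis of the Two-Mode Task

We prove the three parts of Theorem 4.2.

**Case 1. CMT.** Index the dictionary by its atoms $-a$ and $b$, with $a,b\in\{1,3\}$. Fix $t\in(0,1)$, and let $\varphi_y$ be the density of $\mathcal N((1-t)y,t^2)$. Suppose $\sum_{a,b}\eta_{ab}S_{ab,t}=0$. To the left and to the right of all thresholds, respectively, this reads
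$$\sum_{a,b}\eta_{ab}\,a\,(\varphi_{-a}+\varphi_b)=0,\qquad\sum_{a,b}\eta_{ab}\,b\,(\varphi_{-a}+\varphi_b)=0.$$
Both identities extend to $\mathbb R$ by analyticity. The coefficients of $\varphi_b$ give $\eta_{1b}+3\eta_{3b}=0$ and $\eta_{1b}+\eta_{3b}=0$. Hence $\eta=0$, and $t$ is revealing.

Clearly $V\le C\omega$. It remains to bound $\kappa$ from below. Divide $\mathbb R$ into intervals of length $2\pi/\omega$. On an interval with left endpoint $s_0$, replacing $B(s)$ by $\operatorname{sign}\cos(\omega s+s_0)$ changes it on an $O(1/\omega)$ fraction of the interval. After this replacement, the average of $AB$ over the interval is the triangle wave
$$W(s_0)=-\tfrac2\pi\arcsin(\sin s_0).$$
The function $W$ is Lipschitz, and $se^{-s^2/2}$ is integrable with bounded variation. Summing over the intervals and integrating by parts gives
$$\mathbb E[sA(s)B(s)]=\mathbb E[sW(s)]+O(1/\omega)=-\tfrac2\pi\,\mathbb E[\operatorname{sign}\cos s]+O(1/\omega).$$
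Now $\mathbb E[\operatorname{sign}\cos s]\ge2\Pr(|s|<\pi/2)-1>0.76$. The left side is a signed sum of the four $\kappa_r$. So $\max_r|\kappa_r|\ge0.1$ for large $\omega$, and Theorem 3.2 applies.

**Case 2. Endpoint and Velocity Queries.** By (1), $y=-2-A(s)$ when $z<0$, and $y=2+B(s)$ when $z>0$. Under $P_0$, we have $y=\operatorname{sign}(z)(2+\zeta)$ for an independent uniform sign $\zeta$. Thus $L_{\mathbf w}-1$ equals $\zeta A(s)$ on $\{z<0\}$ and $\zeta B(s)$ on $\{z>0\}$. With $s'=\mathbf w'\cdot\mathbf c$,
$$\chi(\mathbf w,\mathbf w')=\tfrac12\mathbb E[A(s)A(s')]+\tfrac12\mathbb E[B(s)B(s')].$$

Expand $A(s)=\sum_{k\ne0}\hat A_ke^{ik\omega s}$, where $\sum_k|\hat A_k|^2=1$. The series converges in Gaussian $L^2$, since $\omega s\bmod2\pi$ has a bounded density. If $|\mathbf w\cdot\mathbf w'|\le1/2$, then $\mathrm{Var}(ks+ls')\ge(k^2+l^2)/2$. Therefore
$$|\mathbb E A(s)A(s')|\le\Big(\sum_{k\ne0}|\hat A_k|\,e^{-\omega^2k^2/4}\Big)^2\le\sum_{k\ne0}e^{-\omega^2k^2/2}\le3e^{-\omega^2/2}.$$
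The same bound holds for $B$, and Lemma C.1 applies.

**Case 3. Arbitrary Use of Endpoints.** Suppose such a learner exists. Each triple contains a data sample, so we may assume that it uses $n=\mathrm{poly}(d)$ triples and nothing else. Take samples $(\mathbf c,\vartheta)$ from the problem in Assumption 4.1, with $\beta=1/(d(n+d))$.

To simulate one triple, first draw $z\sim\mathcal N(0,1)$.

- If $z>0$, take a fresh sample and output $(\mathbf c,\ z,\ 2+\operatorname{sign}\cos\vartheta)$.
- If $z<0$, put $\lambda=d/(d+1)$. Take fresh samples, accepting each with probability $\exp(-(\lambda^{-2}-1)\|\mathbf c\|^2/2)$. For the first accepted sample, output $(\mathbf c/\lambda,\ z,\ -2-\operatorname{sign}\sin\vartheta)$.

The acceptance probability is $\lambda^d\ge1/e$, so $d$ attempts per triple suffice except with exponentially small probability. After acceptance, $\mathbf c/\lambda$ is standard Gaussian, and
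$$(d+1)\,\mathbf w\cdot\mathbf c=d\,\mathbf w\cdot(\mathbf c/\lambda).$$

For uniform phases, the simulated triples have law $P_0$. For planted phases, they would have law $P_{\mathbf w}$ if the noise $e$ were zero. The noiseless phase has a bounded density modulo $2\pi$ and is independent of $e$, so the noise changes each label with probability at most $C\beta$. The joint law of $n+d$ simulated triples is therefore within $C/d$ of $P_{\mathbf w}^{\otimes(n+d)}$ in total variation.

Run the learner on the first $n$ triples. For each of the remaining $d$, evaluate its generator at the prompt with a fresh seed. Round the result to the nearest point of $\{\pm1,\pm3\}$, and record whether it equals $y$.

Under $P_0$, the label is uniform on these four points and independent of the prompt. The match probability is exactly $1/4$.

Under $P_{\mathbf w}$, apply Markov's inequality to an optimal coupling. With probability at least $1-\mathcal E$, the generated value is at distance less than one from one of the two atoms for that prompt, and so rounds to it. Given the prompt, $y$ is an independent uniform choice between those atoms. When $\mathcal E\le0.4$, the match probability is therefore at least $(1-\mathcal E)/2\ge0.3$.

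Declare the samples planted if the fraction of matches exceeds $0.275$. By Hoeffding's inequality, this test has advantage at least $1/2-o(1)$, contradicting Assumption 4.1. ∎
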